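# Safeguarded Anderson Acceleration on Curved Active Manifolds: A Maratos Effect and Its Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration is often safeguarded by keeping an extrapolated point only if it does not increase the objective. We ask whether this test lets the acceleration through near a nondegenerate solution of a nonsmooth problem. We show that the curvature of the active manifold can cause every extrapolated point to be rejected, for an open set of starting points arbitrarily close to the solution. With small Tikhonov regularization of the weights, this happens for every memory size under one explicit curvature inequality. Without regularization, the method can learn the curvature, and there is a sharp memory threshold: the number of distinct eigenvalues of the iteration's Jacobian that exceed the square of the largest one. Above the threshold, we determine the time of the first acceptance up to an additive constant. A look-ahead test removes the effect.

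## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x),\tag{1}$$
where $F:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is closed and possibly nonsmooth. Methods such as the proximal point algorithm (PPA) and the proximal gradient algorithm (PGA) solve it through an iteration $x^{k+1}=H(x^k)$. Near a nondegenerate solution $x^*$, the mapping $H$ typically takes all its values in an *active manifold* $\mathcal M$. The objective is smooth along $\mathcal M$ and grows linearly away from it.

Anderson acceleration [1] replaces $H(x^k)$ by an affine combination of the last $m+1$ values of $H$. Toth and Kelley [15] proved local R-linear convergence for smooth contractions, assuming bounded weights. Li, Bai, Wang and Wang [7] extended this theorem to nonsmooth optimization by showing that identification of $\mathcal M$ makes $H$ smooth near $x^*$.

These theorems concern the unguarded method, which need not converge globally [8]. Implementations therefore test each extrapolated point, or *candidate*, and fall back on $H(x^k)$ if it fails. Objective values are used for this purpose in [3, 8, 11], and the experiments of [7] use a function/residual descent check. The local theory describes such an implementation only if candidates are accepted near $x^*$.

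The available results on acceptance are positive. Residual tests allow a transition to the fast local regime [12]. Bian and Li [4, Theorem 2.7] recently gave a residual test that eventually accepts every candidate, for contractions that are differentiable at the fixed point and for bounded weights. For objective tests, Ouyang, Liu and Milzarek [11, Theorem 3.6] treat smooth, locally strongly convex problems. Under a conditioning assumption, they show that restarted Anderson acceleration decreases the objective as much as a gradient step, up to third-order terms.

Identification creates an obstacle that is absent from the smooth case. An affine combination of points of a curved manifold misses the manifold by a second-order amount. Because $F$ grows linearly off $\mathcal M$, the resulting loss has the same order as the entire optimality gap. In sequential quadratic programming, this mechanism is the Maratos effect [9]. Themelis, Stella and Patrinos [14] discuss it for Newton-type proximal methods, and Bareilles and Iutzeler [2] study how inertia interferes with identification. We are not aware of an analysis for Anderson acceleration. Its weights depend on the orbit, and we will see that they sometimes correct the defect.

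**Contributions.** Let $\lambda_1>\dots>\lambda_d>0$ be the distinct nonzero eigenvalues of $\nabla H(x^*)$, and let $\ell$ of them exceed $\lambda_1^2$. Let $K$ be the index of the first accepted candidate, and let $\varepsilon=\|x^0-x^*\|$.

- For regularized weights, a single curvature inequality gives $K=\infty$ on an open cone of nearby starting points, for every memory $m$ (Theorem 3.2). The inequality holds for every partly smooth convex constraint that is curved in a slowest direction.
- For unregularized weights and finite-valued $F$, explicit curvature inequalities give
$$K=\begin{cases}\infty,& m\le \ell,\\[2pt] \dfrac{\log(1/\varepsilon)}{\log(\lambda_1^2/\lambda_m)}+O(1),&\ell<m\le d,\\[8pt] d+1,& m>d,\ x^0\in\mathcal M,\end{cases}$$
on an open cone (Theorem 4.3). Theorem 4.4 gives converse statements. All three cases occur in one strongly convex nuclear norm problem.
- As the nondegeneracy margin grows, the affected starting points fill an arbitrarily large fraction of a small ball (Theorem 5.1).
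- If $\mathcal M$ is flat, or if the test is applied to $F\circ H$, the number of consecutive rejections is uniformly bounded near $x^*$ (Theorem 6.1).

The rejection results assume neither bounded weights nor contractivity of $H$ in the Euclidean norm. Table 1 places the results among the earlier ones.

| | Smooth $F$ | Flat $\mathcal M$ | Curved $\mathcal M$ |
|---|---|---|---|
| Residual test | [4, 12] | [4, 12] | [4, 12] |
| Objective test | [11] | Section 6 | Sections 3–6 |

*Table 1: Results on the acceptance of Anderson candidates near a solution.*

## 2 Notation and preliminaries

We translate so that $x^*=0$ and $F(0)=0$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $C$ denotes a constant that may change from line to line. We identify a weight vector $\alpha\in\mathbb R^{j+1}$ with the polynomial $p(\mu)=\sum_{i=0}^j\alpha_i\mu^i$. Many proofs use sequences of starting points and iteration numbers. We suppress the sequence index and pass to subsequences as needed.

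### 2.1 Anderson acceleration with a descent test

Write $r^k=H(x^k)-x^k$.

> **Algorithm 1.** Given $x^0$, integers $m,k_0\ge1$ and $\tau\ge0$, repeat for $k=0,1,\dots$ until $r^k=0$:
>
> 1. Set $j=\min(m,k)$, $s=k-j$ and $R^k=[r^s,\dots,r^k]$.
> 2. Choose $\alpha^k$ minimizing $\|R^k\alpha\|^2+\tau\|R^k\|_F^2\|\alpha\|^2$ subject to $\sum_i\alpha_i=1$.
> 3. Form the candidate $z^k=\sum_{i=0}^j\alpha_i^kH(x^{s+i})$.
> 4. If $k\ge k_0$ and $F(z^k)\le F(x^k)$, set $x^{k+1}=z^k$. Otherwise set $x^{k+1}=H(x^k)$.

The choice $k_0=1$, $\tau=0$ is the method of [7] with a descent test added. With $k_0=m$, extrapolation starts when the window is full. The regularization is scaled by the size of $R^k$, as is customary (see [8]). The letters $j$ and $s$ keep the meaning given in Step 1.

Until the first acceptance, the algorithm follows the *base orbit* $x^k=H^k(x^0)$. We denote by $K(x^0)$ the least $k\ge k_0$ at which the candidate formed from the base orbit passes the test. If there is none, $K(x^0)=\infty$.

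### 2.2 Active manifolds

Suppose that $F+\frac\rho2\|\cdot\|^2$ is convex near $0$ and that $0\in\partial F(0)$. Set
$$\sigma(\nu)=\sup_{h\in\partial F(0)}\langle h,\nu\rangle\in[0,\infty].$$
Let $\mathcal M$ be a $\mathcal C^2$ active manifold of $F$ at $0$ in the sense of Lewis [6], with tangent space $T$. Let $P_T$ and $P_N$ be the orthogonal projections onto $T$ and $T^\perp$. We use three parts of the definition:

- $F|_{\mathcal M}$ is $\mathcal C^2$.
- $\partial F$ is continuous at $0$ relative to $\mathcal M$.
- $\sigma(\nu)+\sigma(-\nu)>0$ for nonzero $\nu\in T^\perp$ (normal sharpness).

Near $0$, the manifold is parametrized by $\psi(u)=u+\varphi(u)$, where $\varphi:T\to T^\perp$. There are a quadratic mapping $\mathrm{II}:T\to T^\perp$ and a quadratic form $Q$ on $T$ with
$$\varphi(u)=\tfrac12\mathrm{II}(u)+o(\|u\|^2),\qquad F(\psi(u))=\tfrac12Q(u)+o(\|u\|^2).\tag{2}$$
These are the second fundamental form of $\mathcal M$ and the Hessian of $F$ along $\mathcal M$. The subgradient inequality at $\psi(\pm tu)$ shows that $\partial F(0)\subset T^\perp$.

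The following assumption is in force throughout.

**Assumption 2.1.**

(i) $F$ and $\mathcal M$ are as above, $\dim T\ge1$, and $Q$ is positive definite.

(ii) $H$ is $\mathcal C^2$ near $0$, $H(0)=0$, and $H(x)\in\mathcal M$ for all $x$ near $0$.

(iii) The restriction of $W=\nabla H(0)$ to $T$ is diagonalizable, with distinct eigenvalues $1>\lambda_1>\dots>\lambda_d>0$.

Multiplicities are allowed. By (ii) and (iii), $W$ has range $T$, and $\mathbb R^n=T\oplus\ker W$. Put $\lambda=\lambda_1$ and $\lambda_{d+1}=0$. For $a\le d+1$, let $\mathcal E_a$ and $\Pi_a$ be the eigenspace and the spectral projection of $\lambda_a$.

**Lemma 2.2.** *Let $F=f+g$, where $f$ is $\mathcal C^4$ near $0$ and has an $L_f$-Lipschitz gradient, and $g$ is $\rho_g$-weakly convex. Suppose that Assumption 2.1(i) holds with a $\mathcal C^3$ active manifold and that $0\in\operatorname{rint}\partial F(0)$. For $0<\beta<\min(L_f^{-1},\rho_g^{-1})$, the PGA mapping $H(x)=\operatorname{prox}_{\beta g}(x-\beta\nabla f(x))$ satisfies (ii) and (iii). The PPA is the case $f=0$.*

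*Proof.* Property (ii) is proved in [7, Section 3]. Writing $H(x)=\psi(u)$, stationarity of the proximal subproblem along $\mathcal M$ reads
$$\nabla(F\circ\psi)(u)+\nabla\psi(u)^T\big[\nabla f(x)-\nabla f(\psi(u))+\beta^{-1}(\psi(u)-x)\big]=0.$$
The bracket vanishes at $x=0$. Differentiating there gives $W|_T=(Q+S)^{-1}S$, where $Q$ is regarded as an operator and $S=P_T(\beta^{-1}I-\nabla^2f(0))|_T$. Both $Q$ and $S$ are positive definite, which gives (iii). ∎

The next lemma computes the cost of leaving the manifold.

**Lemma 2.3.** *Let $t\downarrow0$, and let $y_0,\dots,y_j\in\mathcal M$ satisfy $y_i/t\to u_i$. Let $z$ be an affine combination of the $y_i$ whose weights converge to $\alpha$. Put*
$$\bar u=\sum_i\alpha_iu_i,\qquad D=\sum_i\alpha_i\mathrm{II}(u_i)-\mathrm{II}(\bar u).$$
*Then $\liminf 2F(z)/t^2\ge Q(\bar u)+\sigma(D)$. If $F$ is finite near $0$, then $2F(z)/t^2\to Q(\bar u)+\sigma(D)$.*

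*Proof.* Let $y=\psi(P_Tz)$. By (2),
$$z-y=\tfrac{t^2}2(D+o(1)),\qquad F(y)=\tfrac{t^2}2(Q(\bar u)+o(1)).$$
Given $h\in\partial F(0)$, continuity of $\partial F$ along $\mathcal M$ provides $h_y\in\partial F(y)$ with $h_y\to h$. Weak convexity gives
$$F(z)\ge F(y)+\langle h_y,z-y\rangle-\tfrac\rho2\|z-y\|^2.$$
Taking the lower limit and then the supremum over $h$ proves the first claim.

If $F$ is finite near $0$, choose $h_z\in\partial F(z)$. These vectors are bounded, and their cluster points lie in $\partial F(0)$. The inequality $F(z)\le F(y)+\langle h_z,z-y\rangle+\frac\rho2\|z-y\|^2$ then gives the matching upper bound. ∎

### 2.3 Base orbits

For a starting point $x^0\neq0$, put
$$\varepsilon=\|x^0\|,\qquad \eta=\|x^0-\Pi_1x^0\|/\varepsilon.$$
Also put $\ell=\#\{a:\lambda_a>\lambda^2\}$. The next lemma is the first step of the classical normal form computation, with the uniformity that we need. We use the convention $0^0=1$.

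**Lemma 2.4.** *There are $C>0$ and $q\in(0,1)$ such that every base orbit with small $\varepsilon$ has the following properties.*

*(i) There is $\xi_1\in\mathcal E_1$ with $\|\xi_1-\Pi_1x^0\|\le C\varepsilon^2$ and $\|\lambda^{-k}x^k-\xi_1\|\le C\varepsilon(\varepsilon+\eta)q^k$.*

*(ii) Suppose that $\lambda^2$ is not an eigenvalue of $W$. Then there are $\xi_a\in\mathcal E_a$ with $\|\xi_a-\Pi_ax^0\|\le C\varepsilon^2$ such that*
$$x^k=\sum_{a=1}^{d+1}\lambda_a^k\xi_a+\lambda^{2k}w(\xi_1)+\varepsilon^2\lambda^{2k}\Delta^k.\tag{3}$$
*Here $w$ is a fixed quadratic mapping on $\mathcal E_1$ with $P_Nw=\frac12\mathrm{II}$, and $\|\Delta^k\|\le C$. Moreover, $\Delta^k\to0$ as $k\to\infty$, uniformly in $x^0$, and as $\varepsilon+\eta\to0$, uniformly in $k$.*

*Proof.* (i) In the norm $\|x\|_\circ=\sum_a\|\Pi_ax\|$ we have $\|x^{k+1}\|_\circ\le(\lambda+C\|x^k\|_\circ)\|x^k\|_\circ$. This first gives geometric decay and then, by taking the product of the factors, $\|x^k\|\le C\varepsilon\lambda^k$. Hence $e^k=x^{k+1}-Wx^k$ satisfies $\|e^k\|\le C\varepsilon^2\lambda^{2k}$. We have
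$$\lambda^{-k}x^k=(W/\lambda)^kx^0+\sum_{i<k}(W/\lambda)^{k-1-i}\lambda^{-i-1}e^i.$$
Since $(W/\lambda)^k\to\Pi_1$ geometrically, (i) holds with $\xi_1=\Pi_1x^0+\sum_{i\ge0}\lambda^{-i-1}\Pi_1e^i$.

(ii) Write $H(x)=Wx+B(x)+o(\|x\|^2)$ with $B$ quadratic, and set $w=(\lambda^2I-W)^{-1}B$. Since $H(x)\in\mathcal M$, we have $P_NW=0$ and $P_NB(x)=\frac12\mathrm{II}(Wx)$. Therefore $P_Nw=\frac12\mathrm{II}$ on $\mathcal E_1$.

The sequence $y^k=x^k-\lambda^{2k}w(\xi_1)$ satisfies
$$y^{k+1}=Wy^k+\tilde e^k,\qquad \tilde e^k=e^k-\lambda^{2k}B(\xi_1).$$
Let $\omega$ be a modulus of continuity of $\nabla^2H$ at $0$. By (i),
$$\theta_k:=\frac{\|\tilde e^k\|}{\varepsilon^2\lambda^{2k}}\le C(\varepsilon+\eta)q^k+C\omega(C\varepsilon\lambda^k).$$
For $a\le\ell$, set $\xi_a=\Pi_ay^0+\sum_{i\ge0}\lambda_a^{-i-1}\Pi_a\tilde e^i$. For $a>\ell$, set $\xi_a=\Pi_ay^0$. Then
$$\Pi_ay^k-\lambda_a^k\xi_a=\begin{cases}-\sum_{i\ge k}\lambda_a^{k-1-i}\Pi_a\tilde e^i,&a\le\ell,\\ \phantom{-}\sum_{i<k}\lambda_a^{k-1-i}\Pi_a\tilde e^i,&a>\ell.\end{cases}$$
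Because $\lambda_\ell>\lambda^2>\lambda_{\ell+1}$, this gives (3) with $\|\Delta^k\|\le C\sum_i\tilde q^{|k-i|}\theta_i$ for some $\tilde q<1$. All assertions about $\Delta^k$ follow from the bound on $\theta_i$. The two definitions of $\xi_1$ agree, since both equal $\lim\lambda^{-k}x^k$. ∎

We call a sequence of windows of base orbits, with $j\ge1$ fixed, *aligned with* $v\in\mathcal E_1\setminus\{0\}$ if there are numbers $t\downarrow0$ such that
$$x^{s+i}/t\to\lambda^iv\qquad(0\le i\le j+1).$$
Taking $t=\varepsilon\lambda^s$ in Lemma 2.4(i) gives alignment in three situations:

- $\varepsilon\to0$ and $x^0/\varepsilon\to v\in\mathcal E_1$, with $k$ arbitrary.
- $\varepsilon\to0$, $x^0/\varepsilon\to u$ and $k\to\infty$, with $v=\Pi_1u\ne0$.
- $x^0$ is fixed and $k\to\infty$, with $v=\xi_1/\varepsilon\ne0$.

The following theorem reduces the descent test to the limit of the weights.

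**Theorem 2.5.** *Suppose that a sequence of windows is aligned with $v$ and that its weights converge to the polynomial $p$. Then $\|z^k\|/\|H(x^k)\|\to|p(\lambda)|/\lambda^j$, and*
$$\liminf\frac{F(z^k)}{F(x^k)}\ \ge\ \Gamma_j(p,v):=\frac{p(\lambda)^2Q(v)+\sigma\big((p(\lambda^2)-p(\lambda)^2)\,\mathrm{II}(v)\big)}{\lambda^{2j-2}Q(v)}.\tag{4}$$
*If $F$ is finite near $0$, the ratio converges to $\Gamma_j(p,v)$.*

*Proof.* Apply Lemma 2.3 with $y_i=x^{s+i+1}$ and $u_i=\lambda^{i+1}v$. Then
$$\bar u=\lambda p(\lambda)v,\qquad D=\lambda^2\big(p(\lambda^2)-p(\lambda)^2\big)\mathrm{II}(v).$$
Since $x^k\in\mathcal M$, (2) gives $2F(x^k)/t^2\to\lambda^{2j}Q(v)$. Finally, $z^k/t\to\bar u$ and $H(x^k)/t\to\lambda^{j+1}v$. ∎

Thus a root of $p$ at $\lambda$ removes the slowest error component, and a root at $\lambda^2$ removes the leading departure from the manifold.

## 3 Regularized Anderson acceleration

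Let $\tau>0$. Denote by $p_{j,\tau}$ the polynomial of degree at most $j$ that minimizes
$$p(\lambda)^2+\tau\Big(\sum_{i=0}^j\lambda^{2i}\Big)\|\alpha\|^2\quad\text{subject to}\quad p(1)=1.\tag{5}$$

**Lemma 3.1.** *The weights of any aligned sequence of windows converge to $p_{j,\tau}$. As $\tau\downarrow0$, we have $p_{j,\tau}(\lambda)=O(\tau)$, and $p_{j,\tau}(\lambda^2)$ tends to a number in $[-\lambda,-\lambda^{2j-1}]$.*

*Proof.* Along an aligned sequence, $R^k/\|R^k\|_F$ converges to the normalization of the rank-one matrix $-v(1,\lambda,\dots,\lambda^j)$. The strongly convex problems defining the weights therefore converge to (5), and so do their minimizers.

Put $t_i=\lambda^i$, and let $\bar t$ be the mean of $t_0,\dots,t_j$. Put $V=\sum_i(t_i-\bar t)^2$ and $\tau'=\tau\sum_it_i^2$. The solution of (5) is
$$\alpha_i=\frac1{j+1}-\frac{\bar t\,(t_i-\bar t)}{V+\tau'},\qquad p_{j,\tau}(\lambda)=\frac{\bar t\,\tau'}{V+\tau'},$$
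because these weights sum to one and make $p(\lambda)t_i+\tau'\alpha_i$ independent of $i$. At $\tau=0$ the formula becomes $\alpha_i=\sum_lt_l(t_l-t_i)/((j+1)V)$, and $(j+1)V=\sum_{i<l}(t_i-t_l)^2$. Pairing the terms $(i,l)$ and $(l,i)$ gives
$$\sum_i\alpha_it_i^2=-\frac{\sum_{i<l}t_it_l(t_i-t_l)^2}{\sum_{i<l}(t_i-t_l)^2}.$$
Each product $t_it_l$ with $i<l$ lies in $[\lambda^{2j-1},\lambda]$. ∎

For small $\tau$, the candidate therefore misses the manifold in the direction $-\mathrm{II}(v)$, whatever the memory. This leads us to define
$$\Theta(v)=\frac{\lambda\,\sigma(-\mathrm{II}(v))}{Q(v)}.$$

**Theorem 3.2.** *Let $\tau>0$, and let $v\in\mathcal E_1$ be a unit vector.*

*(i) Suppose that $\Gamma_j(p_{j,\tau},v)>1$ for $\min(k_0,m)\le j\le m$. Then there is $\delta>0$ such that $K(x^0)=\infty$ whenever $\varepsilon<\delta$ and $\|x^0/\varepsilon-v\|<\delta$. For these runs,*
$$\frac{\|x^{k+1}\|}{\|x^k\|}\to\lambda,\qquad\frac{\|z^k\|}{\|x^{k+1}\|}\to\frac{p_{m,\tau}(\lambda)}{\lambda^m}=O(\tau).$$

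*(ii) If $\Theta(v)>1$, then for every $m$ the hypothesis of (i) holds for all sufficiently small $\tau$.*

*(iii) Suppose that $F$ is finite near $0$ and that $\Gamma_m(p_{m,\tau},\cdot)<1$ on $\mathcal E_1\setminus\{0\}$. Then every infinite run that converges to $0$ either accepts infinitely many candidates or satisfies $\|x^k\|=o(\lambda^k)$.*

*Proof.* (i) If no such $\delta$ exists, there are starting points with $\varepsilon\to0$, $x^0/\varepsilon\to v$ and $k=K(x^0)<\infty$. We may assume that $j$ is constant. The windows are aligned with $v$, so Lemma 3.1 and Theorem 2.5 give $\liminf F(z^k)/F(x^k)>1$. This contradicts acceptance. For small $\delta$ we also have $\xi_1\ne0$, and the two limits follow from Lemma 2.4(i) and Theorem 2.5.

(ii) Lemma 3.1 and (4) give $\liminf_{\tau\downarrow0}\Gamma_j(p_{j,\tau},v)\ge\Theta(v)$ for every $j$.

(iii) If there are only finitely many acceptances, a tail of the run is a base orbit. If its coefficient $\xi_1$ were nonzero, $F(z^k)/F(x^k)$ would converge to a number below one, forcing another acceptance. Hence $\xi_1=0$. ∎

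In case (i), the algorithm runs exactly like the unaccelerated method. Asymptotically, each discarded candidate is closer to the solution than the retained point by a factor of order $\tau$.

## 4 Unregularized Anderson acceleration

In this section $\tau=0$, and we assume that $\lambda^2$ is not an eigenvalue of $W$. The weights now respond to arbitrarily small components of the orbit. The following lemma is a perturbation form of a principle due to Sidi [13]: reduced rank extrapolation annihilates the dominant modes of a sequence.

**Lemma 4.1.** *Let $\mu_1,\dots,\mu_j\in(0,1)$ be distinct. Consider a sequence of windows with $r^i=x^{i+1}-x^i$ and*
$$x^{s+i}=\sum_{a=1}^j\mu_a^ib_a+o\big(\min_a\|b_a\|\big)\qquad(0\le i\le j+1),$$
*where the vectors $b_a/\|b_a\|$ have linearly independent limits. Then the weights are eventually unique and converge to $\prod_a(\mu-\mu_a)/(1-\mu_a)$.*

*Proof.* Put $b=\min_a\|b_a\|$, and let $\hat\alpha$ represent the stated polynomial. For any $\alpha$ with $p(1)=1$,
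$$R^k\alpha=\sum_a(\mu_a-1)p(\mu_a)b_a+o(b)\|\alpha\|.$$
The polynomial of $\alpha-\hat\alpha$ vanishes at $1$, and is therefore determined by its values $p(\mu_1),\dots,p(\mu_j)$. Hence, for some $c>0$,
$$\|R^k\alpha\|\ge cb\|\alpha-\hat\alpha\|-o(b)\|\alpha\|,\qquad\|R^k\hat\alpha\|=o(b).$$
Every minimizer thus satisfies $\|\alpha-\hat\alpha\|=o(1)$. The minimizers form an affine set, which is a single point once it is bounded. ∎

Expansion (3) contains the eigenvalue modes and one further mode with ratio $\lambda^2$. When $\mathrm{II}(\xi_1)\ne0$, the coefficient of this mode is not tangent. It is then independent of $\xi_1,\dots,\xi_d$ and competes with them for a root of $p$. Define
$$q_j(\mu)=\prod_{a=1}^j\frac{\mu-\lambda_a}{1-\lambda_a},\qquad \mathcal G=\{u:\ \Pi_au\ne0\text{ for all }a\le d,\ \mathrm{II}(\Pi_1u)\ne0\}.$$
For $\ell<m\le d$, also define
$$L(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(\lambda^2/\lambda_m)},\qquad\text{so that}\qquad\varepsilon(\lambda^2/\lambda_m)^k=(\lambda^2/\lambda_m)^{k-L(\varepsilon)}.\tag{6}$$

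**Lemma 4.2.** *Let $F$ be finite near $0$, let $\ell<m\le d$, and let $\Omega\subset\mathcal G$ be a compact set of unit vectors. There is $C$ such that $K(\varepsilon u)\le L(\varepsilon)+C$ for all $u\in\Omega$ and all small $\varepsilon$.*

*Proof.* Suppose not. Then for each integer $c$ there are arbitrarily small $\varepsilon$, and $u\in\Omega$, with $K(\varepsilon u)>k:=\lfloor L(\varepsilon)\rfloor+c$. Let $c\to\infty$. By (6), if $\varepsilon$ decreases fast enough,
$$\varepsilon(\lambda^2/\lambda_m)^k\to\infty,\qquad\varepsilon(\lambda^2/\lambda_{m-1})^k\le(\lambda^2/\lambda_m)^c(\lambda_m/\lambda_{m-1})^k\to0.\tag{7}$$
We may assume that the directions converge to some $u\in\Omega$.

Take $b_a=\lambda_a^s\xi_a$ for $a<m$, and $b_m=\lambda^{2s}w(\xi_1)$. Their limiting directions are those of $\Pi_1u,\dots,\Pi_{m-1}u\in T$ and of $w(\Pi_1u)\notin T$, so they are independent. By (7), the smallest of these vectors is $b_m$, whose norm has exact order $\varepsilon^2\lambda^{2s}$. The remaining terms of (3) are
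$$O(\varepsilon\lambda_m^s)+o(\varepsilon^2\lambda^{2s})=o(\|b_m\|).$$
By Lemma 4.1, the weights converge to a polynomial with roots $\lambda_1,\dots,\lambda_{m-1},\lambda^2$. Since $m\ge2$, it vanishes at both $\lambda$ and $\lambda^2$. Theorem 2.5 gives $F(z^k)/F(x^k)\to0$, which contradicts $K>k$. ∎

We now state the main result.

**Theorem 4.3.** *Let $v\in\mathcal E_1$ be a unit vector, put $\bar m=\min(m,d)$, and suppose that*
$$\Gamma_j(q_j,v)=\frac{\sigma\big(q_j(\lambda^2)\,\mathrm{II}(v)\big)}{\lambda^{2j-2}Q(v)}>1\qquad\text{for }\min(k_0,\bar m)\le j\le\bar m.\tag{8}$$
*Then there is an open cone $U$ that meets $T$ such that the following hold for all $x^0\in U$ with sufficiently small $\varepsilon$.*

*(i) If $m\le\ell$, then $K(x^0)=\infty$. Moreover, $\|x^{k+1}\|/\|x^k\|\to\lambda$, while $\|z^k\|/\|x^k\|\to0$.*

*(ii) If $\ell<m\le d$, then $K(x^0)\ge L(\varepsilon)-O(1)$. If $F$ is finite near $0$, then $K(x^0)=L(\varepsilon)+O(1)$.*

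*(iii) If $m>d$, $k_0\le d+1$, $F$ is finite near $0$ and $x^0\in\mathcal M$, then $K(x^0)=d+1$.*

Because $U$ is open and meets $T$, it contains points of $\mathcal M$ arbitrarily close to $0$.

*Proof.* Condition (8) implies $\mathrm{II}(v)\ne0$. Choose unit vectors $v_a\in\mathcal E_a$ with $v_1=v$, and set
$$u_\zeta=\sum_{a=1}^d\zeta^{a-1}v_a,\qquad U_\zeta=\{tu:\ t>0,\ \|u-u_\zeta\|<\zeta^d\}.$$
We show that $U=U_\zeta$ works for all small $\zeta>0$. Along any sequence with $\zeta\to0$, $x^0\in U_\zeta$ and $\varepsilon\le\zeta^d$, we have $x^0/\varepsilon\to v$, and Lemma 2.4 gives
$$\xi_a=\varepsilon\zeta^{a-1}(v_a+o(1))\quad(a\le d),\qquad\xi_{d+1}=O(\varepsilon\zeta^d).\tag{9}$$

We first claim that, for small $\zeta$, $x^0\in U_\zeta$ and $\varepsilon\le\zeta^d$, a candidate with $k\ge k_0$ fails the test whenever
$$j\le d\quad\text{and}\quad\varepsilon\lambda^{2k}\le\zeta^d\lambda_j^k.\tag{10}$$
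Otherwise, take a sequence of counterexamples with $\zeta\to0$ and $j$ constant. By (9), the vectors $b_a=\lambda_a^s\xi_a$ with $a\le j$ eventually have norm at least $\frac12\varepsilon\zeta^{j-1}\lambda_j^s$. By (9) and (10), all other terms of (3) are $O(\varepsilon\zeta^j\lambda_j^s)$ on the window. Lemma 4.1 shows that the weights converge to $q_j$. The windows are aligned with $v$, so Theorem 2.5 and (8) give a contradiction. This proves the claim.

(i) Here $\lambda_j>\lambda^2$ for all $j\le m$, so (10) holds for every $k$. Hence $K(x^0)=\infty$. Along such an orbit, $\xi_1,\dots,\xi_m$ are nonzero and their modes dominate (3). Thus $\alpha^k\to q_m$ by Lemma 4.1. The two limits follow from Lemma 2.4(i) and Theorem 2.5.

(ii) Since $\lambda_j\ge\lambda_m$, identity (6) shows that (10) holds for $k\le L(\varepsilon)-C$, with $C$ depending on $\zeta$. This is the lower bound. For small $\zeta$, the unit vectors of $U_\zeta$ lie in a compact subset of $\mathcal G$, so Lemma 4.2 gives the upper bound.

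(iii) For fixed $\zeta$ and small $\varepsilon$, (10) holds for all $k\le d$. It remains to show that $z^{d+1}$ passes the test for small $\zeta$ and $\varepsilon\le\zeta^d$.

Suppose that it fails along a sequence with $\zeta\to0$. Then $\varepsilon+\eta\to0$, so $\Delta^k\to0$ uniformly in $k$. Since $x^0\in\mathcal M$, both $P_Nx^0$ and $P_Nw(\xi_1)$ equal $\frac12\varepsilon^2\mathrm{II}(v)+o(\varepsilon^2)$. Applying $P_N$ to (3) at $k=0$ gives $P_N\xi_{d+1}=o(\varepsilon^2)$. As $P_N$ is injective on $\ker W$, it follows that $\xi_{d+1}=o(\varepsilon^2)$.

Lemma 4.1 now applies with $s=0$ and the vectors $\xi_1,\dots,\xi_d,w(\xi_1)$, whose norms are all at least a constant times $\varepsilon^2$. The limit polynomial vanishes at $\lambda$ and $\lambda^2$. Hence $F(z^{d+1})/F(x^{d+1})\to0$, a contradiction. ∎

The next result shows that the thresholds in curvature and memory do not depend on this choice of starting points.

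**Theorem 4.4.** *Let $F$ be finite near $0$. Suppose that an infinite run converges to $0$ and accepts only finitely many candidates. Let $\xi_a$ be the coefficients in (3) of a tail of the run.*

*(i) If $m\le\ell$ and $\xi_1,\dots,\xi_m\ne0$, then $\Gamma_m(q_m,\xi_1)\ge1$.*

*(ii) If $m>\ell$ and the weights are bounded, then $\|x^k\|=o(\lambda^k)$.*

*Proof.* (i) Lemma 4.1 gives $\alpha^k\to q_m$. The ratios $F(z^k)/F(x^k)$ exceed one, and by Theorem 2.5 they converge to $\Gamma_m(q_m,\xi_1)$.

(ii) Suppose that $\xi_1\ne0$. Uniformly for bounded $\alpha$, (3) gives
$$R^k\alpha=\sum_{a\le\ell}(\lambda_a-1)p(\lambda_a)\lambda_a^s\xi_a+(\lambda^2-1)p(\lambda^2)\lambda^{2s}w(\xi_1)+o(\lambda^{2s}).\tag{11}$$
Since $m>\ell$, some admissible polynomial has roots $\lambda_1,\dots,\lambda_\ell,\lambda^2$. Optimality of $\alpha^k$ therefore gives $R^k\alpha^k=o(\lambda^{2s})$.

Let $p$ be a cluster point of the weights. Dividing (11) by $\lambda^s$ gives $p(\lambda)=0$. Applying $P_N$ to (11) and dividing by $\lambda^{2s}$ gives $p(\lambda^2)\mathrm{II}(\xi_1)=0$. Thus $\Gamma_m(p,\xi_1)=0$, and Theorem 2.5 forces another acceptance. Hence $\xi_1=0$. ∎

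**Remark 4.5.** Convexity restricts (8). For convex $F$, the subgradient inequality at $\psi(tv)$ gives $\sigma(\mathrm{II}(v))\le Q(v)$. If $\ell\ge2$, then $0<q_2(\lambda^2)<\lambda^2$, so $\Gamma_2(q_2,v)<1$. Convexity gives no corresponding bound on $\sigma(-\mathrm{II}(v))$, as Section 7 shows.

## 5 Anderson acceleration under a large nondegeneracy margin

The cones found so far may be narrow. We now show that the effect becomes typical when the *nondegeneracy margin*
$$\kappa=\inf\{\sigma(\nu):\ \nu\in T^\perp,\ \|\nu\|=1\}$$
is large. The usual nondegeneracy condition $0\in\operatorname{rint}\partial F(0)$ says that $\kappa>0$.

**Theorem 5.1.** *Suppose that $\mathrm{II}$ does not vanish identically on $\mathcal E_1$, and that one of the following holds:*

*(a) $\tau>0$ is small enough that $p_{j,\tau}(\lambda^2)<0$ for $1\le j\le m$.*

*(b) $\tau=0$, $m\le d$, and $\lambda^2$ is not an eigenvalue of $W$.*

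*For every $\theta\in(0,1)$, there are a compact subset $\Omega$ of the unit sphere, of normalized measure at least $1-\theta$, and a number $\kappa_0$. They depend only on $\theta,m,\tau,W,\mathrm{II}$ and $Q$, and have the following property. If $\kappa>\kappa_0$, then for all $u\in\Omega$ and all small $\varepsilon$:*

*(i) $K(\varepsilon u)=\infty$ in case (a), and also in case (b) when $m\le\ell$.*

*(ii) $K(\varepsilon u)=L(\varepsilon)+O(1)$ in case (b) when $m>\ell$ and $F$ is finite near $0$.*

*Proof.* Write $p_j=p_{j,\tau}$ in case (a) and $p_j=q_j$ in case (b). In both cases $p_j(\lambda^2)\ne p_j(\lambda)^2$.

For $u\in\mathcal G$ and $k\ge1$, let $\alpha^k(u)$ be the weights computed from the linear orbit $(W^iu)_i$. They are unique. This is clear in case (a). In case (b), the difference of two minimizers has degree at most $d$ and vanishes at $1,\lambda_1,\dots,\lambda_d$. The optimality system is thus nonsingular. Consequently $\alpha^k(u)$ is rational in $u$, and the weights depend continuously on the residual matrix near that of the linear orbit.

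Let $D_k(u)$ be the vector $D$ of Lemma 2.3 for these weights and $u_i=W^{s+i+1}u$. It is a homogeneous rational function of $u$. Choose a unit vector $v\in\mathcal E_1$ with $\mathrm{II}(v)\ne0$, and let $u_\zeta$ be as in the proof of Theorem 4.3. As $\zeta\to0$, Lemma 3.1 or Lemma 4.1 gives $\alpha^k(u_\zeta)\to p_j$. Hence
$$D_k(u_\zeta)\to\lambda^{2s+2}\big(p_j(\lambda^2)-p_j(\lambda)^2\big)\mathrm{II}(v)\ne0.$$
So $D_k$ is not identically zero, and its zeros form a null subset of the sphere. The complement of $\mathcal G$ is also null. Choose a compact set $\Omega\subset\mathcal G$ of the required measure on which no $D_k$ vanishes.

We claim that
$$c:=\inf_{k\ge1,\ u\in\Omega}\frac{\|D_k(u)\|}{Q(W^ku)}>0.$$
For bounded $k$, positivity follows from compactness. If $k\to\infty$ and the directions converge to $u\in\Omega$, the weights converge to $p_m$, again by Lemma 3.1 or Lemma 4.1. The quotient then tends to
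$$\frac{|p_m(\lambda^2)-p_m(\lambda)^2|\,\|\mathrm{II}(\Pi_1u)\|}{\lambda^{2m-2}Q(\Pi_1u)}>0.\tag{12}$$
This proves the claim, and it also shows that (12) is at least $c$. Set $\kappa_0=1/c$.

Now let $\kappa>\kappa_0$. We show that there is $\delta>0$ such that $z^k$ fails the test whenever $u\in\Omega$, $\varepsilon<\delta$ and, in case (b), $\varepsilon(\lambda^2/\lambda_m)^k<\delta$. Otherwise, take a sequence of counterexamples with $\delta\to0$ and directions converging to $u\in\Omega$.

- If $k$ is constant, then $x^i/\varepsilon\to W^iu$ for $i\le k+1$, and the weights converge to $\alpha^k(u)$. Lemma 2.3 gives $\liminf F(z^k)/F(x^k)\ge\kappa c>1$.
- If $k\to\infty$, the windows are aligned with $\Pi_1u$. The weights converge to $p_m$, by Lemma 3.1 or by (3) and Lemma 4.1. Theorem 2.5 and (12) give the same lower bound.

Both cases contradict acceptance. Statement (i) follows. Statement (ii) follows with (6) and Lemma 4.2. ∎

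**Remark 5.2.** Exact penalties produce arbitrarily large margins. Let $G=0$ be a local defining equation of $\mathcal M$, and replace $g$ by $g+b\|G(\cdot)\|$ in the PPA or PGA. The added term is nonnegative and vanishes at $H(x)$, so $H$, $\mathcal M$ and $Q$ are locally unchanged. At $y\in\mathcal M$, the subdifferential gains the summand $\{\nabla G(y)^Th:\|h\|\le b\}$. Thus Assumption 2.1 persists, and $\kappa\to\infty$ as $b\to\infty$.

## 6 Anderson acceleration with a look-ahead test

Identification also suggests a remedy, since it makes $F\circ H$ smooth near the solution. Fix $\gamma\ge0$, and replace the test in Step 4 by
$$F(H(z^k))+\gamma\|H(z^k)-z^k\|^2\le F(H(x^k)).\tag{13}$$
This is in the spirit of second-order corrections [5] and envelope line searches [14]. Mai and Johansson [8] likewise test a point that has passed through the proximal mapping. If $z^k$ is accepted, $H(z^k)$ is reused, so only rejections cost an additional evaluation of $H$.

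The test retains a global guarantee. Suppose that $F(H(x))\le F(x)-\gamma\|H(x)-x\|^2$ for all $x$, as holds for the PGA with $\gamma=(\beta^{-1}-L_f)/2$. Then both branches of Step 4 give
$$F(H(x^{k+1}))\le F(H(x^k))-\gamma\|r^{k+1}\|^2.$$
Hence $\sum_k\|r^k\|^2<\infty$ when $\gamma>0$ and $F$ is bounded below.

**Theorem 6.1.** *Suppose either that the test (13) is used, or that $\mathcal M$ is affine near $0$ and the original test is used. There is $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$, there are $N$ and $\delta>0$ such that, whenever $\|x^k\|<\delta$, one of $z^k,\dots,z^{k+N}$ is accepted or the run stops at the solution. The same holds for $\tau=0$ among runs whose weights obey a prescribed bound.*

*Proof.* For $\tau>0$, comparison with $\alpha=(0,\dots,0,1)$ gives $\|\alpha^k\|^2\le1+1/\tau$. The weights are therefore bounded in both cases. Below, $C$ depends only on $F,H,m$ and $\gamma$. Put $\tau_0=\theta^2$, where $\theta\in(0,\frac14)$ is chosen at the end.

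If the assertion fails, there are arbitrarily long stretches of base steps that start arbitrarily close to $0$. Relabel the second point of each stretch as $x^0\in\mathcal M\setminus\{0\}$. We may assume that $x^0/\varepsilon\to u\in T$. Let $a$ be the least index with $\Pi_au\ne0$.

Fix a large $k\ge\max(m,k_0)$, and put $t=\varepsilon\lambda_a^s\|\Pi_au\|$. We have $\lambda_a^{-i}W^iu\to\Pi_au$ as $i\to\infty$. Thus, if $k$ is large enough, then for small $\varepsilon$,
$$\|x^i-\varepsilon\lambda_a^i\Pi_au\|\le\theta\,\varepsilon\lambda_a^i\|\Pi_au\|\qquad(s\le i\le k+1).$$
In particular $\|R^k\|_F\le Ct$, and both $F(x^k)$ and $F(H(x^k))$ are at least $t^2/C$. Comparison with the polynomial $(\mu-\lambda_a)/(1-\lambda_a)$ gives
$$\|R^k\alpha^k\|^2\le C(\theta^2+\tau)t^2\le C\theta^2t^2.$$
Set $\bar x=\sum_i\alpha_i^kx^{s+i}$. Because the weights are bounded,
$$R^k\alpha^k=(W-I)\bar x+O(\varepsilon^2),\qquad z^k=W\bar x+O(\varepsilon^2).$$
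As $W-I$ is invertible, $\|z^k\|\le C\theta t$ for small $\varepsilon$.

Since $H(z^k)\in\mathcal M$, the left side of (13) is at most $C\|z^k\|^2$. In the affine case $z^k\in\mathcal M$, so also $F(z^k)\le C\|z^k\|^2$. For $\theta$ small in terms of $C$ alone, the candidate passes the relevant test. This is a contradiction. ∎

The penalties and constraints in the experiments of [7] all have flat active manifolds, so the curvature term in (4) vanishes for them.

## 7 Examples

### 7.1 Convex constraints

Let $F=f+\chi_{\mathcal C}$ satisfy Assumption 2.1, where $f$ is $\mathcal C^2$ and $\chi_{\mathcal C}$ is the indicator of a closed convex set $\mathcal C$. Suppose that $\mathrm{II}(v)\ne0$ for some unit $v\in\mathcal E_1$.

Since $\psi(\pm tv)\in\mathcal C$, every $h$ in the normal cone of $\mathcal C$ at $0$ satisfies $\langle h,\mathrm{II}(v)\rangle\le0$. Normal sharpness makes this inequality strict for some $h$. Hence $\sigma(-\mathrm{II}(v))=\infty$, and Theorem 3.2 applies for every memory.

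After shrinking $\delta$, all candidates in Theorem 3.2(i) are in fact infeasible. Indeed, for small $\tau$ the ratio in (4) tends to infinity. A feasible candidate would instead have $F(z^k)=O(t^2)$, because $\nabla f(0)\in T^\perp$ and $P_Nz^k=O(t^2)$. No nonmonotone test on $F$ with finite reference values can accept these candidates.

### 7.2 Nuclear norm regularization

On $\mathbb R^{2\times2}$, apply the PGA with $\beta=\frac12$ to the strongly convex function
$$F(X)=\tfrac12(X_{11}-1)^2+\tfrac12X_{22}^2+\tfrac1{20}(X_{12}^2+X_{21}^2)-X_{11}-\tfrac9{10}X_{22}+\|X\|_*.$$
Let $E_{il}$ denote the matrix units. The solution is $X^*=E_{11}$, and it is nondegenerate because
$$\partial F(X^*)=\{hE_{22}:-1.9\le h\le0.1\}.$$
The active manifold consists of the rank-one matrices, given locally by $X_{22}=X_{12}X_{21}/X_{11}$. On it, $\|X\|_*=\|X\|_F$. For $U\in T=\{U_{22}=0\}$, expansion gives
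$$\mathrm{II}(U)=2U_{12}U_{21}E_{22},\qquad Q(U)=U_{11}^2+1.1(U_{12}^2+U_{21}^2)-1.8\,U_{12}U_{21}.$$
By the formula in the proof of Lemma 2.2, the eigenvalues are $\frac{19}{21}$, $\frac12$ and $\frac{19}{39}$. The slowest direction is $v=(E_{12}+E_{21})/\sqrt2$. Thus $d=3$ and $\ell=1$, while $Q(v)=0.2$ and $\sigma(-\mathrm{II}(v))=1.9$. All three numbers $q_j(\lambda^2)$ are negative, and
$$\Theta(v)=\Gamma_1(q_1,v)=\tfrac{361}{42},\qquad\Gamma_2(q_2,v)=\tfrac{281}{42},\qquad\Gamma_3(q_3,v)=\tfrac{281}{42}\cdot\tfrac{15}{19}.$$
Theorems 3.2 and 4.3 therefore apply with $k_0=1$ and give Table 2.

| Weights | Memory | First acceptance |
|---|---|---|
| small $\tau>0$ | any $m$ | never |
| $\tau=0$ | $m=1$ | never |
| $\tau=0$ | $m=2$ | $\log(1/\varepsilon)/\log(722/441)+O(1)$ |
| $\tau=0$ | $m=3$ | $\log(1/\varepsilon)/\log(247/147)+O(1)$ |
| $\tau=0$ | $m\ge4$, rank-one start | $4$ |

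*Table 2: The value of $K$ on the corresponding cones of starting points.*

### 7.3 The role of finite values

The acceptance statements of Section 4 require $F$ to be finite near the solution. To see this, minimize $-x_2$ over the unit disc by the PPA with $\beta>2$. Take $\tau=0$ and $m=k_0=2$. Here $d=\ell=1$ and $\lambda=1/(1+\beta)<\frac13$.

On points $(\sin\vartheta,\cos\vartheta)$ of the circle, $H$ acts by the odd analytic map
$$\vartheta\mapsto\arctan\frac{\sin\vartheta}{\beta+\cos\vartheta}=\lambda\vartheta-\tfrac\lambda6(1-\lambda)(1-2\lambda)\vartheta^3+O(\vartheta^5).$$
By Koenigs' theorem [10, §8], there is an odd analytic coordinate $t$ in which this map is $t\mapsto\lambda t$. Comparing coefficients gives
$$\vartheta=t+\frac{1-2\lambda}{6(1+\lambda)}t^3+O(t^5),\qquad 1-x_2=\tfrac12t^2+bt^4+O(t^6),\qquad b=\frac{1-3\lambda}{8(1+\lambda)}>0.$$
Let $t\ne0$ be the coordinate of $x^s$. By (3) and Lemma 4.1, as $t\to0$ the weights are eventually unique and converge to the polynomial with roots $\lambda,\lambda^2$. Uniqueness means that the three planar residuals are affinely independent, so $R^k\alpha^k=0$. The second coordinate of this equation is
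$$\tfrac12p(\lambda^2)t^2=-(1+\lambda^2)p(\lambda^4)bt^4+O(t^6).$$
It follows that
$$1-z_2^k=-\lambda^2p(\lambda^4)bt^4+O(t^6),$$
which is negative because $p(\lambda^4)$ has a positive limit. Every candidate is therefore infeasible. Thus $K=\infty$ from every other point of the circle near the solution, although $m>d$.

## 8 Conclusions

Active manifold identification makes the iteration mapping smooth, but it also makes the objective sensitive to affine combinations of the iterates. On a curved manifold, a descent test can consequently switch Anderson acceleration off near the solution. The outcome is governed by the values of the weight polynomial at $\lambda_1$ and $\lambda_1^2$. Lightly regularized weights never acquire the second root, whereas unregularized weights can acquire it once $m>\ell$. Testing $F\circ H$ bounds the waiting time for every memory. We have not treated the borderline case $\Gamma=1$, the resonance $\lambda_a=\lambda_1^2$ for unregularized weights, or the convergence rate after the first acceptance.
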